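# A short proof of the Pontryagin maximum principle under state constraints

Claude

*Autonomous unpublished manuscript*

**Strong local minima in control problems that are smooth in the state**

**Abstract.** We prove the maximum principle for strong local minima under boundary conditions and pointwise state constraints. The time interval is fixed, the data are continuously differentiable in the state, the controls are bounded and measurable, and the control set is arbitrary. One argument covers differential equations and Volterra equations with continuous kernels. It also covers the infinite horizon if the data have integrable majorants and the constraints extend continuously to infinity. We recover the three state-constrained maximum principles for these problem classes in Tauchnitz's monograph, under the assumptions made there. The proof tightens the state constraints slightly, tests them at finitely many times, and applies Ekeland's principle to an $\ell_q$-norm of the violations. It uses no convexification of variations, separation theorem, Lyusternik or Brouwer theorem, renorming, or subdifferentials.

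## Introduction

The needle variation goes back to Weierstrass, who used it to study strong minima in the calculus of variations. In optimal control, one needle proves the maximum principle as long as the right endpoint is free and the state is unconstrained. Constraints spoil this argument, because the varied trajectory need not satisfy them. Since Pontryagin et al. [14], the usual remedy has been to combine many needles into a convex family.

We consider the standard problem

$$
\begin{gathered}
J(x,u)=\int_{t_0}^{t_1} f(t,x(t),u(t))\,dt\to\inf,\qquad \dot x(t)=\varphi(t,x(t),u(t)),\\
h_0(x(t_0))=0,\quad h_1(x(t_1))=0,\quad u(t)\in U,\quad g_j(t,x(t))\le 0\quad(j=1,\dots,\ell),
\end{gathered}\tag{1}
$$

and two extensions. Over the infinite horizon, the cost and the terminal condition become

$$
\int_0^\infty \omega(t)f(t,x(t),u(t))\,dt\to\inf,\qquad \lim_{t\to\infty}h_1(t,x(t))=0,\tag{2}
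$$

with an integrable weight $\omega\ge0$. In a system with memory, the dynamics become

$$
x(t)=x(t_0)+\int_{t_0}^t\varphi(t,s,x(s),u(s))\,ds.\tag{3}
$$

The central result of Tauchnitz's monograph [15] is the maximum principle for these three classes (Sections 2.5.1, 4.4.1 and 5.4.1 there). It assumes data that are $C^1$ in the state and, for (2), conditions at infinity that we recall in Section 2.2. The proof follows Ioffe & Tikhomirov [10]. It combines multiple needle variations, adapted to each class, with a generalized Lyusternik theorem, separation of convex sets, and the subdifferential of the maximum function.

Among the many other proofs, we mention those relevant for comparison. Korytowski [11] and Dmitruk & Osmolovskii [5] give simple proofs by packages of needles, without state constraints. State constraints are treated by a change of time in Dmitruk & Osmolovskii [6], by penalization in the books of Arutyunov [1] and Vinter [16], and by relaxation and subdifferential calculus in Ioffe [9]. The last two also allow nonsmooth data, which we do not.

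Closest to our argument is the proof by Ekeland's principle in Li & Yong [12], written out for differential equations by Bourdin [3]; see Moon [13] for Volterra equations. That proof needs two auxiliary constructions. The space of continuous functions is renormed, so that the distance to the constraint set becomes differentiable in each direction. The needle is then spread over the whole interval by a Lyapunov-type lemma, so that the trajectory moves in a definite direction in that space.

Both constructions can be dropped. A compact family of trajectories satisfies $g_j<0$ everywhere as soon as it satisfies $g_j\le-\varepsilon$ at suitable finitely many times. An $\ell_q$-norm of these finitely many violations is differentiable by ordinary calculus. For large $q$ it is at most $2\varepsilon$ at the optimal process, however many times are tested. Its normalized gradient at an Ekeland point is an approximate multiplier, valid for all sufficiently narrow needles at once. Adding the resulting linear inequalities extends it to arbitrary changes of the control. Only the linearization along the optimal process is used.

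Several ingredients are known. The metric on controls and the shifted cost come from Ekeland [8] and Clarke [4], the use of nested compact sets of multipliers from Dubovitskii & Milyutin [7] (see [5]), and the weighted norm from Bielecki [2]. Approximating a maximum by an $\ell_q$-norm is classical. Yang [17] observes that tightened constraints on a grid imply feasibility, and separately applies Ekeland's principle to an untightened Euclidean grid penalty to obtain near-optimal controls. Our contribution is the combination that yields the exact maximum principle, which we have not found in the literature.

Section 1 states the theorem and derives it from an estimate for the state equation (Appendix A) and an extremal principle (Appendix B). These three parts are the whole proof. Beyond integration theory, they use the contraction principle, the Arzelà–Ascoli and Riesz theorems, weak\* compactness of measures, and Ekeland's principle. Section 2 checks that the assumptions of [15] imply ours.

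## Important notation

Throughout, $I=[t_0,t_1]$ with $-\infty<t_0<t_1\le\infty$. If $t_1=\infty$, the point $\infty$ belongs to $I$. Thus $I$ is always compact and metrizable, and continuous functions on $I$ have a limit at $t_1$. We write $\|\cdot\|_\infty$ for the maximum norm, $a_+=\max\{a,0\}$, and $\delta_t$ for the unit mass at $t$.

For integrals against a Borel measure, $\int_t^{t_1}$ means the integral over $(t,t_1]$ if $t>t_0$, and over all of $I$ if $t=t_0$.

## 1 The Pontryagin maximum principle

### 1.1 The problem statement

We treat (1)–(3) together in the form

$$
J(x,u)=\int_{t_0}^{t_1}f(s,x(s),u(s))\,ds\to\inf,\tag{1.1}
$$

$$
x(t)=x(t_0)+\int_{t_0}^t\varphi(t,s,x(s),u(s))\,ds,\qquad t\in I,\tag{1.2}
$$

$$
h_0(x(t_0))=0,\qquad h_1(x(t_1))=0,\tag{1.3}
$$

$$
g_j(t,x(t))\le0,\qquad t\in I,\quad j=1,\dots,\ell.\tag{1.4}
$$

Here $h_i$ takes values in $\mathbb R^{\kappa_i}$, and the control set $U\subseteq\mathbb R^m$ is any nonempty set. A reader interested only in differential equations may ignore the first argument of $\varphi$.

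A pair $(x,u)\in C(I,\mathbb R^n)\times L_\infty(I,U)$ is *admissible* if the integrals above are finite Lebesgue integrals and (1.2)–(1.4) hold. An admissible pair $(x_*,u_*)$ is a *strong local minimum* if $J(x,u)\ge J(x_*,u_*)$ for all admissible pairs with $\|x-x_*\|_\infty$ sufficiently small.

For $N\in\mathbb N$ put

$$
U_N(s)=\begin{cases}\{u_*(s)\}\cup\{v\in U:|v|\le N\},& s\le N,\\ \{u_*(s)\},& s>N.\end{cases}
$$

We assume that the following conditions hold for some $\gamma>0$.

**(H1)** For $x=x_*(s)+\eta$ with $|\eta|\le\gamma$ and $u\in\mathbb R^m$, the maps $f,\varphi$ and their derivatives $f_x,\varphi_x$ are measurable in $s\in[t_0,t_1)$ and continuous in $(t,\eta,u)$, where $t\in I$.

**(H2)** For every $N$ there is a positive $k\in L_1(I)$ such that
$$|f|+|f_x|+|\varphi|+|\varphi_x|\le k(s)\quad\text{whenever } t\in I,\ |x-x_*(s)|\le\gamma,\ u\in U_N(s).$$

**(H3)** The map $h_i$ is $C^1$ near $x_*(t_i)$. The maps $g_j$ and $g_{j,x}$ are continuous on $\{(t,x):t\in I,\ |x-x_*(t)|\le\gamma\}$.

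A finite $\mathbb R^n$-valued Borel measure $\pi$ on $I$ determines the function $p(t)=\int_t^{t_1}d\pi$, so that $dp=-d\pi$. This function has bounded variation and is right-continuous on $(t_0,t_1)$. Given also a number $\lambda_0$, the *Pontryagin function* is

$$
H(s,x,u)=\int_s^{t_1}\langle\varphi(t,s,x,u),d\pi(t)\rangle-\lambda_0f(s,x,u).
$$

For a differential equation this equals $\langle p(s),\varphi(s,x,u)\rangle-\lambda_0f(s,x,u)$.

### 1.2 Necessary optimality conditions

**Theorem 1.1 (Pontryagin maximum principle).** *Let $(x_*,u_*)$ be a strong local minimum of (1.1)–(1.4) satisfying (H1)–(H3). Then there are a number $\lambda_0\ge0$, vectors $l_i\in\mathbb R^{\kappa_i}$, and finite nonnegative Borel measures $\mu_j$ concentrated on*
$$T_j=\{t\in I:g_j(t,x_*(t))=0\},$$
*not all zero, together with a function $p(t)=\int_t^{t_1}d\pi$ as above, for which the following hold.*

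*(a) The adjoint equation: for $t_0\le t<t_1$,*
$$
p(t)=-h_1'(x_*(t_1))^Tl_1+\int_t^{t_1}H_x(s,x_*(s),u_*(s))\,ds-\sum_{j=1}^\ell\int_t^{t_1}g_{j,x}(s,x_*(s))\,d\mu_j(s).
$$

*(b) The transversality conditions:*
$$
p(t_0)=h_0'(x_*(t_0))^Tl_0,\qquad
\lim_{t\uparrow t_1}p(t)=-h_1'(x_*(t_1))^Tl_1-\sum_{j=1}^\ell\mu_j(\{t_1\})\,g_{j,x}(t_1,x_*(t_1)).
$$

*(c) The maximum condition: for almost every $s$,*
$$
H(s,x_*(s),u_*(s))=\max_{v\in U}H(s,x_*(s),v).
$$

**Example 1.2.** Minimize $\int_0^\infty e^{-t}u\,dt$ subject to $\dot x=e^{-t}u$, $x(0)=1$, $u\in\mathbb R$ and $-x\le0$. The cost equals $x(\infty)-1$, so $u_*\equiv-1$, $x_*(t)=e^{-t}$ is optimal. Here $T_1=\{\infty\}$, and (a)–(c) give $p(t)=l_0=\lambda_0=\mu_1(\{\infty\})>0$ for $t<\infty$. The measure therefore lives entirely at infinity. □

### 1.3 The proof of the necessary optimality conditions

**The extremal problem.** Append the accumulated cost to the state:

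$$\hat x=(x^0,x),\qquad \hat\varphi=(f,\varphi),\qquad x_*^0(t)=\int_{t_0}^tf(s,x_*(s),u_*(s))\,ds.$$

Let $X=C(I,\mathbb R^{1+n})$, and let $S$ be the disjoint union of a point $0$ and $\{1,\dots,\ell\}\times I$. For $\hat x\in X$ near $\hat x_*$, define $\mathcal G(\hat x)\in C(S)$ by

$$
\mathcal G(\hat x)(0)=x^0(t_1)-x^0(t_0)-J(x_*,u_*),\qquad \mathcal G(\hat x)(j,t)=g_j(t,x(t)).
$$

By (H3), the map

$$\mathcal F(\hat x)=\big(\mathcal G(\hat x),h_0(x(t_0)),h_1(x(t_1))\big)\in C(S)\times\mathbb R^{\kappa_0+\kappa_1}$$

is continuously Fréchet differentiable near $\hat x_*$.

Fix $N$ and the corresponding $k$ from (H2). Let $Z_N$ consist of all $z=(\xi,u)$ with $\xi\in\mathbb R^{1+n}$, $u$ measurable, and $u(s)\in U_N(s)$ almost everywhere. Controls that agree almost everywhere are identified. We use the metric

$$
d(z,z')=|\xi-\xi'|+\int_{\{u\ne u'\}}k(s)\,ds
$$

and the base point $z_*=(\xi_*,u_*)$, where $\xi_*=\hat x_*(t_0)$. With $A(t,s)=\hat\varphi_{\hat x}(t,s,\hat x_*(s),u_*(s))$, put

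$$
\Psi_z(\hat x)(t)=\xi+\int_{t_0}^t\hat\varphi(t,s,\hat x(s),u(s))\,ds,\qquad
(\mathcal Ay)(t)=\int_{t_0}^tA(t,s)y(s)\,ds.
$$

By Lemma A.1, $Z_N$ is complete and $R=(\mathrm{Id}-\mathcal A)^{-1}$ exists. For $z$ in a small closed ball $V$ about $z_*$, the lemma also provides a trajectory $\hat x_z=\Psi_z(\hat x_z)$, depending Lipschitz continuously on $z$. Define

$$
F(z)=(G(z),h(z))=\mathcal F(\hat x_z),\qquad
D(z)=\mathcal F'(\hat x_*)\,R\big(\Psi_z(\hat x_*)-\hat x_*\big),
$$

the first on $V$ and the second on all of $Z_N$.

We have $G(z_*)\le0$, $h(z_*)=0$ and $D(z_*)=0$. If $V$ is small enough, then $F$ is Lipschitz, and no $z\in V$ satisfies both $h(z)=0$ and $\max_SG(z)<0$. Indeed, such a point would give a nearby admissible pair of smaller cost.

We check the remaining assumptions of Theorem B.1.

**(A)** Since $\mathcal F$ is $C^1$, Lemma A.1 gives
$$F(z')-F(z)=D(z')-D(z)+o(d(z,z'))\qquad\text{as }z,z'\to z_*.$$

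**(B)** The trajectories $\hat x_z$, $z\in V$, form a relatively compact set. Hence $G(V)$ is relatively compact.

**(C)** Let $\bar z=(\bar\xi,\bar u)$ and $z=(\xi,u)$ belong to $Z_N$. Cut $I$ into $M$ intervals $I_i$ on which $k$ has equal integrals. Let $z_i$ have initial value $\bar\xi+(\xi-\bar\xi)/M$, and let its control be $u$ on $I_i$ and $\bar u$ elsewhere. Then $z_i\in Z_N$ and $d(z_i,\bar z)\le(|\xi-\bar\xi|+\|k\|_{L_1})/M$. Additivity of the integral gives
$$
\sum_i d(z_i,\bar z)=d(z,\bar z),\qquad \sum_i\big(D(z_i)-D(\bar z)\big)=D(z)-D(\bar z).
$$

Theorem B.1 now supplies a normalized multiplier $\lambda=(\mu,l_0,l_1)$ with $\mu\ge0$ and

$$
\int_S\mathcal G(\hat x_*)\,d\mu=0,\qquad \langle\lambda,D(z)\rangle\ge0\quad(z\in Z_N).\tag{1.5}
$$

The formula for $D$ does not involve $N$, and the sets $Z_N$ increase. The normalized multipliers satisfying (1.5) thus form a decreasing sequence of nonempty weak\* compact sets. Choose $\lambda$ in their intersection.

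Let $\lambda_0$ be the mass of $\mu$ at the point $0\in S$, and let $\mu_j$ be its restriction to $\{j\}\times I$. Then $\lambda_0,l_0,l_1,\mu_j$ are not all zero. Since $\mathcal G(\hat x_*)\le0$, the first relation in (1.5) shows that $\mu_j$ is concentrated on $T_j$.

**The adjoint equation.** Evaluate all derivatives along the optimal process. For $y\in X$,

$$
\langle\lambda,\mathcal F'(\hat x_*)y\rangle=\langle b,y(t_0)\rangle+\int_I\langle y,d\nu\rangle,
$$

where

$$
b=(-\lambda_0,\,h_0'^Tl_0),\qquad \nu=(\lambda_0,\,h_1'^Tl_1)\,\delta_{t_1}+\sum_j(0,\,g_{j,x})\,\mu_j.
$$

The Riesz theorem gives a measure $\hat\pi=(\pi^0,\pi)$ with

$$
\int_I\langle\zeta,d\hat\pi\rangle=-\int_I\langle R\zeta,d\nu\rangle\qquad(\zeta\in X).\tag{1.6}
$$

Insert $\zeta=y-\mathcal Ay$ and apply Fubini's theorem. Since $y\in X$ is arbitrary,

$$
d\hat\pi(s)=\Big(\int_s^{t_1}A(t,s)^T\,d\hat\pi(t)\Big)ds-d\nu(s).
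$$

The map $\hat\varphi$ does not depend on $x^0$, so the first component reads $\pi^0=-\lambda_0\delta_{t_1}$. The other components then read

$$
d\pi=H_x\,ds-h_1'^Tl_1\,d\delta_{t_1}-\sum_jg_{j,x}\,d\mu_j.
$$

Integration gives (a), and letting $t\uparrow t_1$ gives the second condition in (b).

**The initial condition and the maximum condition.** Note that $(R\zeta)(t_0)=\zeta(t_0)$. By (1.6) and Fubini's theorem, the inequality in (1.5) becomes

$$
\langle b-\hat\pi(I),\xi-\xi_*\rangle-\int_{t_0}^{t_1}\big[H(s,x_*(s),u(s))-H(s,x_*(s),u_*(s))\big]ds\ge0.
$$

Taking $u=u_*$ and arbitrary $\xi$ gives $\hat\pi(I)=b$. This proves the first condition in (b).

Next take $\xi=\xi_*$. Let $u$ equal a constant $v\in U$ on an arbitrary bounded measurable set, and $u_*$ elsewhere. This pair belongs to $Z_N$ for large $N$. Hence $H(s,x_*(s),v)\le H(s,x_*(s),u_*(s))$ almost everywhere. Outside a single null set, this holds for all $v$ in a countable dense subset of $U$. Continuity of $H$ in $v$ yields (c). ■

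## 2 The classification of the problem classes

### 2.1 The finite horizon

For (1) and (3), the assumption in [15] is that the data and their state derivatives are jointly continuous in a tube about $x_*$, for all $u\in\mathbb R^m$. After halving the radius of the tube, (H1)–(H3) hold with constant functions $k$.

In (1), a trajectory in the smaller tube with bounded control is Lipschitz. Restricting trajectories to $W^1_\infty$, as [15] does, therefore changes nothing. Theorem 1.1 gives the maximum principles of [15, Sections 2.5.1 and 5.4.1].

**Remark 2.1 (endpoint conventions).** We have $p(t_1)=0$, as in the Volterra theorem of [15]. For a differential equation this value does not enter (a)–(c), and it may be reset to $-h_1'^Tl_1$. Condition (b) then becomes the jump condition of [15].

At $t_0$, our $p$ may jump if some $\mu_j$ has an atom there. One may instead require right continuity at $t_0$ and read $\int_{t_0}^{t_1}$ as an integral over $(t_0,t_1]$. That version follows from ours. If no $\mu_j$ charges $t_0$, the two statements coincide. Otherwise $t_0\in T_j$ for some $j$, and that version holds trivially with $\mu_j=\delta_{t_0}$ and all other multipliers zero. □

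### 2.2 The infinite horizon

For (2), the admissible pairs in [15, Section 4.2] lie in $W^1_\infty(\mathbb R_+,\mathbb R^n)\times L_\infty(\mathbb R_+,U)$. The assumptions there, for some $\gamma>0$, are as follows.

**(U1)** The data and their state derivatives are bounded and uniformly continuous on the open $\gamma$-tube about $x_*$, with $u$ in any compact set. The maps $g_j,h_1$ and their state derivatives extend continuously to $t=\infty$.

**(U2)** The functions $\varphi(t,x_*(t),u_*(t))$ and $\varphi_x(t,x_*(t),u_*(t))$ are integrable over $\mathbb R_+$.

**(U3)** For each $\delta>0$ there is a $T$ such that
$$
\int_T^\infty\big|\varphi(t,y,u_*)-\varphi(t,y',u_*)-\varphi_x(t,x_*,u_*)(y-y')\big|\,dt\le\delta\|y-y'\|_\infty
$$
for all $y,y'\in W^1_\infty$ at uniform distance less than $\gamma$ from $x_*$.

**Lemma 2.2.** *Conditions (U1)–(U3) imply (H1)–(H3) on $I=[0,\infty]$, with radius $\gamma/2$, integrand $\omega f$ and terminal map $h_1(\infty,\cdot)$.*

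**Proof.** By (U2), $x_*$ has a limit at infinity. Conditions (H1) and (H3) follow from (U1). So do the bounds in (H2) for $\omega f$ and $\omega f_x$, and those for $\varphi$ and $\varphi_x$ on bounded time intervals. It remains to bound $\varphi$ and $\varphi_x$ for large times, with $u=u_*$.

Take $T$ from (U3) with $\delta=1$, and set $C=1+\int_0^\infty|\varphi_x(t,x_*,u_*)|\,dt$. Let $Q\subset\mathbb R^n$ be the closed ball of radius $\gamma/2$ about the origin. For a coordinate unit vector $e$, put

$$
\psi(t,\eta)=|\varphi_x(t,x_*(t)+\eta,u_*(t))\,e|.
$$

For Lipschitz $\eta:\mathbb R_+\to Q$, apply (U3) to $y'=x_*+\eta$ and $y=y'+\tau e$. Divide by $\tau$ and let $\tau\downarrow0$. Fatou's lemma gives

$$
\int_T^\infty\psi(t,\eta(t))\,dt\le C.\tag{2.1}
$$

Every measurable $\eta:\mathbb R_+\to Q$ is an almost everywhere limit of its moving averages, which are Lipschitz and $Q$-valued. By Fatou's lemma again, (2.1) holds for all such $\eta$.

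Take a dense sequence $\eta_1,\eta_2,\dots$ in $Q$, and let $\eta(t)$ be the first maximizer of $\psi(t,\cdot)$ among $\eta_1,\dots,\eta_i$. As $i\to\infty$, monotone convergence gives $\int_T^\infty\max_Q\psi(t,\cdot)\,dt\le C$. Summing over $e$ yields an integrable majorant for $\varphi_x$. The mean value inequality and (U2) then yield one for $\varphi$. ■

A pair near $x_*$ that is admissible in the sense of Section 1.1 has bounded $\dot x$ by (U1), so it is admissible in the sense of [15]. The optimal pair satisfies (1.4) at $t=\infty$ by continuity. A strong local minimum in the sense of [15] satisfying (U1)–(U3) is therefore one in our sense. Theorem 1.1 gives the maximum principle of [15, Section 4.4.1], including its transversality condition at infinity.

For all three classes, the case $\ell=0$ gives the versions without state constraints. In that case $p$ is absolutely continuous on $[t_0,t_1)$ and $\dot p=-H_x$.

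## Appendix A. The state equation

We use the notation of Section 1.3, with $N$ fixed, and omit the hats.

**Lemma A.1.** *Assume (H1) and (H2). Then $Z_N$ is complete, and $\mathrm{Id}-\mathcal A$ has a bounded inverse $R$. On a closed ball about $z_*$ there is a Lipschitz map $z\mapsto x_z\in X$ with relatively compact range, such that $x_z=\Psi_z(x_z)$, $x_{z_*}=x_*$, and*

$$
x_{z'}-x_z=R\big(\Psi_{z'}(x_*)-\Psi_z(x_*)\big)+o(d(z,z'))\qquad\text{as }z,z'\to z_*.\tag{A.1}
$$

**Proof.** *Completeness.* A Cauchy sequence has a subsequence with $\sum_i d(z_i,z_{i+1})<\infty$. Its initial values converge. By the Borel–Cantelli lemma, $u_i(s)$ is eventually constant for almost every $s$. The limit $z$ lies in $Z_N$, and $d(z,z_i)\le\sum_{j\ge i}d(z_j,z_{j+1})\to0$.

*Equicontinuity.* Let $K(t)=\int_{t_0}^tk(s)\,ds$. If $\|x-x_*\|_\infty\le\gamma$, then

$$
|\Psi_z(x)(t')-\Psi_z(x)(t)|\le|K(t')-K(t)|+\int_I\sup_{\eta,v}|\varphi(t',s,\eta,v)-\varphi(t,s,\eta,v)|\,ds,
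$$

where the supremum is over $|\eta-x_*(s)|\le\gamma$ and $v\in U_N(s)$. The integrand is at most $2k(s)$. It tends to zero as $t'\to t$, by uniform continuity on compact sets. By dominated convergence, the functions $\Psi_z(x)$ are equicontinuous on $I$. Dominated convergence also shows that $\mathcal A$ maps $X$ into $X$.

*Existence.* The norm $\|y\|_k=\max_Ie^{-2K}|y|$ satisfies $\|y\|_k\le\|y\|_\infty\le c\|y\|_k$, where $c=e^{2K(t_1)}$. Moreover,
$$\int_{t_0}^tk|y|\,ds\le\tfrac12e^{2K(t)}\|y\|_k.$$
Hence $\|\mathcal Ay\|_k\le\frac12\|y\|_k$, and $R$ exists. Likewise, for $x,x'$ in the $\gamma$-tube,

$$
\|\Psi_{z'}(x')-\Psi_z(x)\|_k\le\tfrac12\|x'-x\|_k+2d(z,z').
$$

If $d(z,z_*)\le\gamma/(4c)$, then $\Psi_z$ is a contraction of the ball $\{\|x-x_*\|_k\le\gamma/c\}$ into itself. The fixed points satisfy $\|x_{z'}-x_z\|_\infty\le4c\,d(z,z')$. They are bounded and equicontinuous, so they form a relatively compact set.

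*Linearization.* Write $x=x_z$, $x'=x_{z'}$, $y=x'-x$, and $\theta=\max\{\|x-x_*\|_\infty,\|x'-x_*\|_\infty\}$. Then

$$
\big[y-\mathcal Ay-\Psi_{z'}(x_*)+\Psi_z(x_*)\big](t)=\int_{t_0}^t\rho(t,s)\,ds,\tag{A.2}
$$

where, with the time arguments suppressed,

$$
\rho=[\varphi(x',u')-\varphi(x_*,u')]-[\varphi(x,u)-\varphi(x_*,u)]-Ay.
$$

Let $m_\theta(s)$ be the supremum of $|\varphi_x(t,s,\eta,u_*(s))-A(t,s)|$ over $t\in I$ and $|\eta-x_*(s)|\le\theta$. The mean value inequality gives

$$
|\rho|\le\begin{cases}4\theta k&\text{where }u\ne u',\\ 2k\,\|y\|_\infty&\text{where }u=u'\ne u_*,\\ m_\theta\|y\|_\infty&\text{where }u=u'=u_*.\end{cases}
$$

The maximum norm of (A.2) is therefore at most

$$
\Big(4\theta+8c\,d(z,z_*)+4c\int_Im_\theta\,ds\Big)\,d(z,z').
$$

As $z,z'\to z_*$, we have $\theta\to0$, and $\int_Im_\theta\,ds\to0$ by dominated convergence. Applying $R$ proves (A.1). ■

## Appendix B. An extremal principle for a strong local minimum

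We use **Ekeland's principle** [8] in the following form. *Let $B$ be a complete metric space, $\Phi:B\to[0,\infty)$ continuous, $z_*\in B$ and $\delta>0$. Then there is a $\bar z\in B$ with $d(\bar z,z_*)\le\Phi(z_*)/\delta$ and $\Phi(z)\ge\Phi(\bar z)-\delta\,d(z,\bar z)$ for all $z\in B$.*

Let $S$ be a nonempty compact metric space, and give $Y=C(S)\times\mathbb R^\kappa$ the maximum norm. A *normalized multiplier* is a pair $\lambda=(\mu,\beta)$ of a nonnegative Borel measure on $S$ and a vector in $\mathbb R^\kappa$, with $\mu(S)+\sum_i|\beta_i|=1$. It defines a functional of norm one,

$$\langle\lambda,(a,b)\rangle=\int_Sa\,d\mu+\langle\beta,b\rangle.$$

The normalized multipliers form a weak\* compact metrizable set, because $Y$ is separable and $\mu(S)=\int_S1\,d\mu$ is weak\* continuous.

**Theorem B.1 (Extremal principle).** *Let $Z$ be a complete metric space and $V$ a closed ball of positive radius about $z_*\in Z$. Let $F=(G,h):V\to Y$ be Lipschitz, with $G(z_*)\le0$ and $h(z_*)=0$. Let $D:Z\to Y$ satisfy $D(z_*)=0$. Assume:*

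*(A) $F(z')-F(z)=D(z')-D(z)+o(d(z,z'))$ as $z,z'\to z_*$.*

*(B) $G(V)$ is relatively compact in $C(S)$.*

*(C) For all $\bar z,z\in Z$, every neighbourhood of $\bar z$ contains finitely many points $z_1,\dots,z_M$, not necessarily distinct, with*
$$
\sum_id(z_i,\bar z)\le d(z,\bar z),\qquad\sum_i\big(D(z_i)-D(\bar z)\big)=D(z)-D(\bar z).
$$

*If no $z\in V$ satisfies both $h(z)=0$ and $\max_SG(z)<0$, then there is a normalized multiplier $\lambda=(\mu,\beta)$ with*

$$
\int_SG(z_*)\,d\mu=0,\qquad\langle\lambda,D(z)\rangle\ge0\quad\text{for all }z\in Z.
$$

**Proof.** Fix $\delta>0$. Choose a closed ball $B\subseteq V$ about $z_*$, of radius $r\in(0,1]$, such that for $z,z'\in B$

$$
\|F(z')-F(z)-D(z')+D(z)\|\le\delta\,d(z,z'),\qquad\|F(z)-F(z_*)\|\le\delta.\tag{B.1}
$$

In particular, $\|D\|\le2\delta$ on $B$. Put $\varepsilon=\delta r/4$.

*Step 1: finitely many inequalities suffice.* By (B), there are finitely many functions in $C(S)$ such that each $G(z)$, $z\in B$, lies at distance less than $\varepsilon/2$ from one of them. Let $S_0$ consist of one maximum point of each of these functions. Then

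$$
\max_SG(z)<\max_{S_0}G(z)+\varepsilon\qquad(z\in B).\tag{B.2}
$$

*Step 2: the penalty.* Choose an even integer $q\ge2$ with $2^q\ge\#S_0$, and set

$$
P(a,b)=\Big(\sum_{\sigma\in S_0}(a(\sigma)+\varepsilon)_+^q+\sum_{i=1}^\kappa b_i^q\Big)^{1/q},\qquad\Phi=P\circ F.
$$

Then $\Phi(z_*)\le2\varepsilon$. Moreover, $\Phi>0$ on $B$: if $\Phi(z)=0$, then $h(z)=0$, and (B.2) gives $\max_SG(z)<0$, which is excluded.

Ekeland's principle yields $\bar z$ with $d(\bar z,z_*)\le r/2$ and

$$
\Phi(z)-\Phi(\bar z)\ge-\delta\,d(z,\bar z)\qquad(z\in B).\tag{B.3}
$$

*Step 3: the gradient as a multiplier.* Since $\Phi(\bar z)>0$, the function $P$ is Fréchet differentiable at $(\bar a,\bar b)=F(\bar z)$. Its derivative is

$$
(a,b)\mapsto\sum_{\sigma\in S_0}c_\sigma^{q-1}a(\sigma)+\sum_ic_i^{q-1}b_i,\qquad
c_\sigma=\frac{(\bar a(\sigma)+\varepsilon)_+}{\Phi(\bar z)},\quad c_i=\frac{\bar b_i}{\Phi(\bar z)}.
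$$

Summing over all these coefficients, we have $\sum|c|^q=1$, and hence $w:=\sum|c|^{q-1}\ge1$. Thus the derivative equals $w\lambda_\delta$ for a normalized multiplier $\lambda_\delta=(\mu_\delta,\beta_\delta)$.

If $c_\sigma>0$, then $G(\bar z)(\sigma)>-\varepsilon$, and (B.1) gives $G(z_*)(\sigma)>-2\delta$. Therefore

$$
-2\delta\le\int_SG(z_*)\,d\mu_\delta\le0.\tag{B.4}
$$

Since $F$ is Lipschitz,

$$
\Phi(z)-\Phi(\bar z)=w\langle\lambda_\delta,F(z)-F(\bar z)\rangle+o(d(z,\bar z))\qquad\text{as }z\to\bar z.
$$

The point $\bar z$ is interior to $B$. So (B.3) and $w\ge1$ give $\langle\lambda_\delta,F(z)-F(\bar z)\rangle\ge-2\delta\,d(z,\bar z)$ in a neighbourhood of $\bar z$. By (B.1), in that neighbourhood,

$$
\langle\lambda_\delta,D(z)-D(\bar z)\rangle\ge-3\delta\,d(z,\bar z).\tag{B.5}
$$

*Step 4: summation and passage to the limit.* For any $z\in Z$, choose the points $z_i$ from (C) in this neighbourhood and add their inequalities (B.5). This proves (B.5) on all of $Z$. Since $\|D(\bar z)\|\le2\delta$ and $d(\bar z,z_*)\le1$, we obtain

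$$
\langle\lambda_\delta,D(z)\rangle\ge-\delta\big(5+3d(z,z_*)\big)\qquad(z\in Z).\tag{B.6}
$$

Along a sequence $\delta\to0$, the multipliers $\lambda_\delta$ converge weak\* to a normalized multiplier $\lambda$. Passing to the limit in (B.4) and (B.6) proves the theorem. ■
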